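# Recommender Systems With Real-Valued Grades: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an interactive recommender system, each of $n$ users reveals a few of her grades for $m$ objects, and the system estimates the rest. Azar, Nisgav and Patt-Shamir proved that if the grades lie in $[0,1]$ and every user has $\alpha n$ users within $L_1$ distance $D$, then all preference vectors can be recovered with error $O(D)$ using $O\big(\frac1\alpha\lceil\frac mn\rceil\lceil\frac{\log n}{D}\rceil\log^{3.5}(m+n)\big)$ probes per user. Their proof relies on an approximate reconstruction theorem for binary grades. We give a short proof from first principles. The grades are rounded so coarsely that similar users usually become identical, which leaves only an elementary exact problem. The proof also lowers the number of probes to $O\big(\frac1\alpha\lceil\frac mn\rceil\log(m+n)\big)$, for every $D$.

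## 1. INTRODUCTION

People with similar taste can save effort by dividing a collection of films or books among themselves and exchanging opinions. The obstacle is that they must first find each other, and comparing tastes seems to require the very effort they hoped to save. The interactive model of recommender systems [4, 6] asks how much of this effort is really needed.

**The model.** Each of $n$ users holds a hidden grade in $[0,1]$ for each of $m$ objects. A *probe* reveals one grade of one user, and the cost of an algorithm is the number of probes made by its busiest user. We are promised that every user has at least $\alpha n$ users within $L_1$ distance $D$ of her, and we want to estimate every user's grades with $L_1$ error $O(D)$.

**Previous work.** Awerbuch et al. [3] solved the *exact* case $D=0$. Building on it, Alon et al. [1] handled $D>0$ for binary grades. Real grades were treated by Azar, Nisgav and Patt-Shamir, whose main result is the following.

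**THEOREM 1.1** ([5, Theorem 4.1]). *Under the promise above, a distributed algorithm estimates all preference vectors with $L_1$ error $O(D)$, with probability $1-n^{-\Omega(1)}$, using*
$$O\left(\frac1\alpha\left\lceil\frac mn\right\rceil\left\lceil\frac{\log n}{D}\right\rceil\log^{3.5}(m+n)\right)$$
*probes per user.*

The proof in [5], which is the only one we know of, has three layers. Random thresholds embed the users in a Hamming cube, where similar users are at distance $O(\log n)$. The Small_Radius algorithm of [1] then reconstructs the embedded vectors approximately, which tells each user who her friends are. Finally, each user averages grades sampled from her friends. This is accurate only in expectation, so she builds many candidate vectors and picks a central one.

**Our Contribution.** We prove Theorem 1.1 with no approximate binary algorithm and no embedding. We round all grades to a randomly shifted grid of width $20D$. Two users within distance $D$ then usually agree on *all* $m$ rounded grades, while two users farther than $60D$ apart usually do not. The exact case therefore applies directly, and a majority vote over several grids identifies the friends. A single median per object replaces the averaging, repetition and selection of the third layer.

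We prove the exact case too, so the only outside tools are the Markov and Chernoff inequalities. The outcome, Theorem 4.1, is stronger than Theorem 1.1: the factor $\lceil\log n/D\rceil$ disappears, and $\log^{3.5}(m+n)$ becomes $\log(m+n)$. The result of [5] also has a form stated for an arbitrary binary algorithm, which we recover in Theorem 4.5.

**Related Work.** The ingredients are known, and our contribution is the way they are combined. From [5] we take the use of random rounding and the plan of detecting friends before sampling their grades. Gilbert et al. [7] follow a similar plan for binary grades, and friends detection for $D=0$ is studied in [10]. Our exact algorithm is a variant of those in [3, 1]: keep the vectors that receive many votes, and probe to decide among them. The randomly shifted grid is a standard locality-sensitive hash function [8] for $L_1$; see Andoni and Indyk [2].

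The closest precedent for our reduction is in [1], where similar users are also made to agree exactly. There the objects are split at random into many parts. This works because close binary vectors differ in few coordinates, whereas close real vectors may differ in all of them. On the other hand, [1] tolerates users who resemble nobody, while we use the promise for every user, as [5] does. Nisgav and Patt-Shamir [11] later gave improved reconstruction algorithms. We know that paper only from its abstract and do not compare bounds with it.

**Organization.** Section 2 fixes notation and parameters. Section 3 solves the exact case, and Section 4 deduces the continuous case from it.

## 2. PRELIMINARIES

**Basic concepts and notation.** The grades form a matrix $A\in[0,1]^{n\times m}$, whose row $A_i$ is the preference vector of user $i$. Write $\mathrm{dist}(x,y)=\sum_j|x_j-y_j|$. User $k$ is a *neighbor* of $i$ if $\mathrm{dist}(A_i,A_k)\le D$. Throughout, $A$ is *$(\alpha,D)$-similar*, meaning that every user has at least $\alpha n$ neighbors. The parameters $0<\alpha\le1$ and $D\ge0$ are known to the algorithm.

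**Computational model.** Users communicate through a public billboard, which holds the probe results and the shared random choices. Only probes are charged. The *probe complexity* is the largest number of probes made by one user.

**Parameters and a tail bound.** Fix a constant $c>0$, and set
$$T=\lceil 35(c+4)\ln(m+n)\rceil,\qquad s=\lceil 2T/\alpha\rceil,\qquad \varepsilon=2e^{-T/35}\le 2(m+n)^{-c-4}.$$
If $X$ is binomial or hypergeometric, the Chernoff bound [9, Theorems 2.1 and 2.10] gives $\Pr(|X-E[X]|\ge a)\le2\exp\big(-a^2/(2E[X]+2a/3)\big)$ for $a>0$. We use only the following consequence:
$$\Pr\big(|X-E[X]|\ge M/4\big)\le 2e^{-M/35}\qquad\text{for every positive } M\ge E[X].\tag{1}$$
When $M\ge T$, the right-hand side is at most $\varepsilon$.

**Blocks and teams.** If $s>n$, every user can probe every object, since $m\le ms/n=O\big(\frac{m}{\alpha n}\log(m+n)\big)$ is within the bounds of Theorems 4.1 and 4.5. So assume $s\le n$, and let $\ell=\lfloor n/s\rfloor\ge n/(2s)$. Split the objects into consecutive, possibly empty, *blocks* $J_1,\dots,J_\ell$ of size at most
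$$b=\lceil m/\ell\rceil=O\left(\left\lceil\frac{m\log(m+n)}{\alpha n}\right\rceil\right).$$
To *draw teams*, order the users uniformly at random and cut the first $\ell s$ of them into disjoint *teams* $S_1,\dots,S_\ell$ of size $s$. Every member of $S_r$ then probes all of $J_r$. This costs each user at most $b$ probes. For any fixed set $U$ of users, $|S_r\cap U|$ is hypergeometric with mean $s|U|/n$.

## 3. THE EXACT CASE: EXTENDING POPULAR PREFIXES

A *rounding* is a publicly known map of the form $Q(x)=(q_1(x_1),\dots,q_m(x_m))$. One probe by user $i$ reveals one coordinate of $Q(A_i)$. Call $i$ *popular* under $Q$ if at least $\alpha n/2$ users $k$ have $Q(A_k)=Q(A_i)$. In this section we show how popular users learn their rounded vectors.

Suppose user $i$ is given a list $L$ of guesses, all of one length, for a prefix of $Q(A_i)$. She can run the following procedure, SELECT$(L)$. While two different guesses remain, she probes an object on which they differ and discards every guess that the result contradicts. She returns the surviving guess, or the zero vector if none survives. Each probe discards a guess, so she makes at most $|L|$ probes. If the correct prefix is in $L$, it is the one returned.

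Algorithm 1 passes a short list from team to team, and each team extends the guesses by one block.

---

**Algorithm 1** EXACT$(Q)$, with teams already drawn

1. Let $L_0$ consist of the empty vector.
2. For $r=1,\dots,\ell$: each member of $S_r$ runs SELECT$(L_{r-1})$, appends her own rounded grades on $J_r$, and posts the result. Let $L_r$ be the set of vectors posted by at least $T/2$ members of $S_r$.
3. Each user runs SELECT$(L_\ell)$ and posts the result as her *label*.

---

**THEOREM 3.1.** *Fix a rounding $Q$. With probability at least $1-\ell n\varepsilon$ over the teams,* EXACT$(Q)$ *gives every popular user $i$ the label $Q(A_i)$. Apart from the drawing of the teams, it costs each user at most $12/\alpha$ probes.*

**Proof:** Every list has at most $2s/T\le6/\alpha$ vectors, and no user runs SELECT more than twice. This gives the cost.

For a popular user $i$, let $U_i=\{k:Q(A_k)=Q(A_i)\}$. The variable $|S_r\cap U_i|$ has mean $M\ge\alpha s/2\ge T$, so by (1) it is at least $T/2$ except with probability $\varepsilon$. By the union bound, this holds for all $r$ and all popular $i$ except with probability $\ell n\varepsilon$.

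In that case, $L_r$ contains the restriction of $Q(A_i)$ to $J_1\cup\dots\cup J_r$ for every $r$. This is clear for $r=0$. If it holds for $r-1$, then all members of $S_r\cap U_i$ select the correct prefix and post its correct extension, which therefore enters $L_r$. Hence $Q(A_i)\in L_\ell$, and user $i$ selects it in Step 3. ∎

## 4. THE CONTINUOUS CASE

Any fixed rounding may separate users whose grades are very close. A coarse random rounding rarely does, so each user is likely to be popular under it. The rounded vectors may be poor approximations of the grades. We use them only as labels to be tested for equality, in order to obtain the following object from [5].

**DEFINITION 4.1.** *A $(D,\Delta)$-friends detector is a family of sets of users $F_1,\dots,F_n$ such that $F_i$ contains every neighbor of $i$, and $\mathrm{dist}(A_i,A_k)\le\Delta$ for all $k\in F_i$.*

**High-level algorithm.**

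1. Compute labels under $T$ random roundings. Declare two users friends if their labels agree most of the time.
2. Estimate each grade of each user by the median grade in a sample of her friends.

This yields our main result, which implies Theorem 1.1.

**THEOREM 4.1.** *For every constant $c>0$ there is a distributed algorithm that, for any $(\alpha,D)$-similar $A\in[0,1]^{n\times m}$, outputs a matrix $\hat A$ such that, with probability at least $1-(m+n)^{-c}$,*
$$\mathrm{dist}(\hat A_i,A_i)\le240D\qquad\text{for all users } i.$$
*Its probe complexity is always $O\big(\frac1\alpha\lceil\frac mn\rceil\log(m+n)\big)$.*

### 4.1 Detecting friends

For $D>0$, a *random grid* is the rounding $Q$ given by
$$q_j(x)=\left\lfloor \frac{x}{20D}+\theta_j\right\rfloor,$$
where $\theta_1,\dots,\theta_m$ are independent and uniform in $[0,1)$. For $D=0$ it is the identity map.

---

**Algorithm 2** FIND_FRIENDS

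1. Draw teams.
2. Perform $T$ trials, all with these teams. In trial $t$, choose an independent random grid $Q_t$ and run EXACT$(Q_t)$.
3. Let $F_i$ be the set of users whose label equals that of $i$ in more than $T/2$ trials.

---

We analyze one grid first, and then the vote.

**LEMMA 4.2.** *Let $Q$ be a random grid, and let $i,k$ be users.*

*(a) If $\mathrm{dist}(A_i,A_k)\le D$, then $\Pr(Q(A_i)\ne Q(A_k))\le1/20$.*

*(b) If $\mathrm{dist}(A_i,A_k)>60D$, then $\Pr(Q(A_i)=Q(A_k))\le1/20$.*

*(c) User $i$ is unpopular under $Q$ with probability at most $1/10$.*

**Proof:** For $D=0$ all three probabilities vanish. Otherwise let $d_j=|A_{ij}-A_{kj}|/(20D)$. The two rounded vectors agree at $j$ with probability $\max(0,1-d_j)$, independently for different $j$. In (a), they therefore differ with probability at most $\sum_jd_j\le1/20$. In (b), they are equal with probability at most $\exp(-\sum_jd_j)<e^{-3}<1/20$.

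For (c), consider the fraction of the neighbors of $i$ whose rounded vector is not $Q(A_i)$. Its expectation is at most $1/20$ by (a), and it exceeds $1/2$ whenever $i$ is unpopular. Apply Markov's inequality. ∎

**LEMMA 4.3.** *With probability at least $1-2n^2\varepsilon$,* FIND_FRIENDS *outputs a $(D,60D)$-friends detector.*

**Proof:** The teams are independent of the grids, so Theorem 3.1 applies to each trial. Except with probability $T\ell n\varepsilon\le n^2\varepsilon$, all popular users receive correct labels in all trials.

Fix users $i,k$ whose distance is at most $D$ or more than $60D$. Call trial $t$ *bad* for this pair if $i$ or $k$ is unpopular under $Q_t$, or if the unlikely event in the applicable part, (a) or (b), of Lemma 4.2 occurs. This depends on $Q_t$ alone and has probability at most $\frac1{10}+\frac1{10}+\frac1{20}=\frac14$. The number of bad trials is thus binomial with mean at most $T/4$. By (1) with $M=T$ and the union bound, every such pair has fewer than $T/2$ bad trials, except with probability $n^2\varepsilon$.

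Suppose neither exception occurs. In each trial that is not bad, the labels of $i$ and $k$ are equal if their distance is at most $D$, and different if it exceeds $60D$. These trials form a majority, so Step 3 classifies the pair correctly. ∎

### 4.2 Estimating grades by medians

It remains to turn friends into grades. We draw the teams again, so that the sample is independent of the sets $F_i$.

---

**Algorithm 3** MEDIANS$(F_1,\dots,F_n)$

1. Draw new teams $S_1,\dots,S_\ell$.
2. For each user $i$, each $r$ and each $j\in J_r$, let $\hat A_{ij}$ be a median of the grades $A_{kj}$ with $k\in F_i\cap S_r$. If there are none, let $\hat A_{ij}=0$.

---

**LEMMA 4.4.** *Given a $(D,\Delta)$-friends detector, with probability at least $1-2nm\varepsilon$ the output of* MEDIANS *satisfies $\mathrm{dist}(\hat A_i,A_i)\le4\Delta$ for all $i$.*

**Proof:** Fix a user $i$ and an object $j\in J_r$, and let
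$$\delta_{ij}=\frac1{|F_i|}\sum_{k\in F_i}|A_{kj}-A_{ij}|.$$
Call $k\in F_i$ an *outlier* if $|A_{kj}-A_{ij}|>4\delta_{ij}$. At most a quarter of the members of $F_i$ are outliers.

Let $M=s|F_i|/n\ge\alpha s\ge T$. The number of outliers in $S_r$ has mean at most $M/4$. The number of other members of $F_i$ in $S_r$ has mean between $3M/4$ and $M$. By (1), except with probability $2\varepsilon$, the first number is below $M/2$ and the second is above $M/2$. Then a strict majority of the sampled grades lie within $4\delta_{ij}$ of $A_{ij}$, and so does their median.

By the union bound, this holds for all $i,j$ except with probability $2nm\varepsilon$. In that case, for every $i$,
$$\mathrm{dist}(\hat A_i,A_i)\le4\sum_j\delta_{ij}=\frac4{|F_i|}\sum_{k\in F_i}\mathrm{dist}(A_k,A_i)\le4\Delta.\qquad∎$$

**Proof of Theorem 4.1:** Run FIND_FRIENDS and then MEDIANS. By Lemmas 4.3 and 4.4, every user has error at most $4\cdot60D$, except with probability
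$$2n(n+m)\varepsilon\le4(m+n)^{-c-2}\le(m+n)^{-c}.$$
Teams are drawn twice and EXACT is run $T$ times. Each user therefore makes at most $2b+12T/\alpha=O\big(\frac1\alpha\lceil\frac mn\rceil\log(m+n)\big)$ probes. ∎

*Remark.* The teams in Algorithm 1 work one after another, which does not affect probe complexity. If parallel time matters, place them at the nodes of a balanced binary tree. A team member runs SELECT on the list of each child and adds her own block, and labels are selected from the list of the root. The same induction proves Theorem 3.1, with $18/\alpha$ in place of $12/\alpha$. If all trials advance together, level by level, the whole algorithm takes $O\big(\frac1\alpha(\frac mn+\log n)\log(m+n)\big)$ rounds of one probe per user. This too is within the bound of Theorem 1.1.

### 4.3 The black-box form

Theorem 4.9 of [5] expresses the result in terms of an arbitrary binary algorithm BIN. Its cost is one call to BIN plus $O\big(\frac{m}{\alpha n}\log^2(m+n)\big)$ probes. For $m\ge n/\log n$, Theorem 4.1 meets that bound without calling BIN. For completeness we derive the statement for all $m$, by combining the threshold embedding of [5] with Lemma 4.4. Nothing above depends on this subsection. As in [5], an approximation factor below $1$ is replaced by $1$.

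**THEOREM 4.5.** *Let $D>0$, $K=\lceil35(c+3)m\ln n/D\rceil$ and $R=KD/m$. Suppose that, with probability $1-n^{-\Omega(1)}$,* BIN *reconstructs any $(\alpha/2,4R)$-similar binary $n\times K$ matrix with error at most $\gamma\cdot4R$ per row, where $\gamma\ge1$. Then, with probability $1-n^{-\Omega(1)}$, the matrix $A$ can be reconstructed with error at most $96\gamma D$ per row, using one such call to* BIN *and $O\big(\lceil\frac{m}{\alpha n}\log(m+n)\rceil\big)$ further probes per user.*

**Proof:** Form a binary matrix $B$ with $K$ independent columns. For each column, choose a uniform object and a uniform threshold in $[0,1]$, and record which users grade that object above the threshold. A probe of $B$ costs one probe of $A$.

The variable $X_{ik}=\mathrm{dist}(B_i,B_k)$ is binomial with mean $R\cdot\mathrm{dist}(A_i,A_k)/D$. Apply (1) with $M=\max(R,E[X_{ik}])$. Except with probability $2n^2e^{-R/35}\le n^{-c}$, all pairs of neighbors have $X_{ik}\le2R$, and all pairs at distance more than $24\gamma D$ have $X_{ik}>18\gamma R$. In particular, $B$ is $(\alpha/2,4R)$-similar.

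When BIN succeeds, its output $\hat B$ satisfies $|\mathrm{dist}(\hat B_i,\hat B_k)-X_{ik}|\le8\gamma R$. Hence the sets $F_i=\{k:\mathrm{dist}(\hat B_i,\hat B_k)\le10\gamma R\}$ form a $(D,24\gamma D)$-friends detector. Run MEDIANS, at a cost of $b$ probes per user, and apply Lemma 4.4. ∎

## 5. REFERENCES

[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: an interactive recommendation system. In *Proc. 18th SPAA*, pages 1–10, 2006.

[2] A. Andoni and P. Indyk. Efficient algorithms for substring near neighbor problem. In *Proc. 17th SODA*, 2006.

[3] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, and M. Tuttle. Collaborate with strangers to find own preferences. In *Proc. 17th SPAA*, pages 263–269, 2005.

[4] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved recommendation systems. In *Proc. 16th SODA*, pages 1174–1183, 2005.

[5] Y. Azar, A. Nisgav, and B. Patt-Shamir. Recommender systems with non-binary grades. In *Proc. 23rd SPAA*, 2011. doi:10.1145/1989493.1989528.

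[6] P. Drineas, I. Kerenidis, and P. Raghavan. Competitive recommendation systems. In *Proc. 34th STOC*, pages 82–90, 2002.

[7] S. Gilbert, R. Guerraoui, F. Malakouti Rad, and M. Zadimoghaddam. Collaborative scoring with dishonest participants. In *Proc. 22nd SPAA*, pages 41–49, 2010.

[8] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *Proc. 30th STOC*, pages 604–613, 1998.

[9] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[10] A. Nisgav and B. Patt-Shamir. Finding similar users in social networks: extended abstract. In *Proc. 21st SPAA*, pages 169–177, 2009.

[11] A. Nisgav and B. Patt-Shamir. Improved collaborative filtering. In *Proc. 22nd ISAAC*, 2011.
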